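\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\imse}{IMSE}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ud}{\mathrm{d}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\RR{\mathbb{R}} \def\ZZ{\mathbb{Z}} \def\PP{\mathbb{P}} \def\EE{\mathbb{E}}
\def\Hcal{\mathcal{H}} \def\Fcal{\mathcal{F}}
\def\K{\mathbf{K}} \def\I{\mathbf{I}} \def\X{\mathbf{X}}
\def\bfc{\mathbf{c}} \def\bfe{\mathbf{e}} \def\bfj{\mathbf{j}} \def\bfk{\mathbf{k}}
\def\bfn{\mathbf{n}} \def\bft{\mathbf{t}} \def\bfw{\mathbf{w}} \def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}} \def\bfz{\mathbf{z}}

\begin{document}

\title{\bf A Short Proof of the Error Bounds for Sequential Designs using Hilbert Space Gaussian Processes}
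\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integrated mean squared error (IMSE) acquisition function has a closed form once the kernel is replaced by its Hilbert space Gaussian process approximation. Zhu and Li (2026) bounded the resulting error for Mat\'ern kernels in every $L^q$ norm, with and without a nugget. We give a short, self-contained proof of their bounds. It starts from the fact that linear observations of a Mat\'ern field on two separated half-spaces have exponentially small correlation. This controls the aliasing error as a bilinear form, after which the truncation error needs only the Cauchy--Schwarz inequality. No derivative of the kernel or of the basis functions is estimated, and one argument covers every value of the nugget. The resulting bounds are sharper and need fewer assumptions. The same estimate also gives an error bound that is uniform over all designs.
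\end{abstract}

\section{Introduction} \label{sec:intro}

Sequential design chooses the runs of an expensive experiment one at a time, letting a Gaussian process (GP) surrogate decide where the next run is most useful. When the surrogate must be accurate on a whole domain, a natural score for a candidate is the decrease in \emph{integrated mean squared error} (IMSE) that it would bring (\citealt{binois:2019}). This score is an integral of products of kernels and is explicit for only a few of them. \citet{zhu:2026} avoid this restriction by inserting the \emph{Hilbert space Gaussian process} (HSGP) approximation of \citet{solin:2020}, a sine expansion with $m^d$ terms on a padded box $(-L,L)^d$.

Consider a Mat\'ern kernel with smoothness $\nu$ and length scale $\ell$, and a design with fill distance $h_N$. In the noiseless case, the main result of \citet{zhu:2026} is that, for $q\in[1,\infty]$ and on the set $\Omega_\gamma$ of candidates not too close to the design,
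\begin{align} \label{eq:zl}
\bigl\|\widehat{\imse}_m-\imse\bigr\|_{L^q(\Omega_\gamma)}
\lesssim h_N^{d/q}\varepsilon_0^2+h_N^{\nu+d/(2q)}\varepsilon_0,
\qquad
\varepsilon_0:=\exp\Bigl(-\frac{\sqrt{2\nu}}{2\sqrt d\,\ell}L\Bigr)+\Bigl(\frac Lm\Bigr)^{\nu}.
\end{align}
This is their Corollary~3, which combines a bound for the numerator (their Theorem~6) with one for the denominator (their Theorem~7). Their Theorems~8 and~9 and Corollary~4 treat a positive nugget. Throughout, such numbers refer to the April 2026 version of their paper.

The difficulty in \eqref{eq:zl} is that the acquisition function divides by the kriging variance, which vanishes as the design is refined. A uniform bound on the kernel error does not compensate for this. The error has to be measured in the \emph{reproducing kernel Hilbert space} (RKHS), a Sobolev space of generally fractional order. The proofs of \citet{zhu:2026} are in supplementary material that we have not been able to consult. The revised version of their paper describes them as resting on orthogonality and on bounds for the basis functions and their derivatives.

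The aliasing error has also been studied outside sequential design. Extending \citet{lindgren:2011}, \citet{khristenko:2019} write the Dirichlet covariance on a box as a signed sum of reflected Mat\'ern kernels, and deduce exponential convergence in the padding. \citet{barnett:2024} give explicit aliasing and truncation bounds for equispaced Fourier expansions. These kernel bounds are in the supremum norm, so they do not yield \eqref{eq:zl}.

We keep the sum of reflections, but read each term as a covariance between two separated regions. Bounding such covariances through the spectral density is a classical idea of \citet{kolmogorov:1960} and \citet{helson:1967}. The closest estimate that we know for Mat\'ern kernels is due to \citet{bachmayr:2018}, who dominate the Fourier transform of the kernel's tail by the spectral density, using derivative bounds. We use an exponential weight in place of derivatives, in the manner of \citet{combes:1973}. Our remaining ingredient is a sampling inequality of the type developed by \citet{duchon:1978}, \citet{narcowich:2005}, \citet{rieger:2005} and \citet{arcangeli:2007}. It is not new, but on a cube it has a short proof, which we include.

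\vspace{2mm}
This note makes three contributions.
\begin{itemize}
\item \textbf{Proof:} A single decorrelation estimate controls both parts of the kernel error in the RKHS norm. It shows that the full sine expansion is dominated by the Mat\'ern kernel as a quadratic form. The discarded terms, being positive semidefinite, inherit this domination, so only their diagonal has to be computed. Beyond textbook Fourier analysis and Hilbert space theory, only the Sobolev embedding on a cube is quoted.
\item \textbf{Strength:} One theorem contains the noiseless and the nugget bounds, with a better cross term and a better exponential rate. It holds for all $\nu>0$, all fill distances, all $m$ and any positive padding.
\item \textbf{By-products:} We obtain an acquisition error bound that is independent of the design, and a short derivation of explicit uniform bounds for Gaussian and Mat\'ern kernels.
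\end{itemize}

Section~\ref{sec:setup} fixes notation, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. Proofs are collected in the Appendix. The whole proof of the main result is in Appendices~\ref{app:kernel} and~\ref{app:main}.

\section{Gaussian process design and the HSGP approximation} \label{sec:setup}

\subsection{Kernel and acquisition function}

Write $\Fcal u(\omega)=\int u(\bfx)e^{-i\omega^\T\bfx}\ud\bfx$, and let $\kappa=\sqrt{2\nu}/\ell$ and $\tau=\nu+d/2$. The Mat\'ern kernel $k(\bfx,\bfy)=k(\bfx-\bfy)$ and its spectral density $S=\Fcal k$ are
\begin{align} \label{eq:matern}
k(\bfz)=\sigma^2M_\nu(\kappa\|\bfz\|_2),\qquad
M_\nu(s)=\frac{2^{1-\nu}}{\Gamma(\nu)}s^\nu K_\nu(s),\qquad
S(\omega)=c_0\,(\kappa^2+\|\omega\|_2^2)^{-\tau},
\end{align}
where $c_0>0$ is a constant. Up to a polynomial factor, $k$ decays like $e^{-\kappa\|\bfz\|_2}$. Its RKHS $\Hcal$ on $\RR^d$ has norm $\|u\|_\Hcal^2=(2\pi)^{-d}\int|\Fcal u|^2/S$ (\citealt{wendland:2005}, Theorem~10.12).

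\paragraph{Kriging residual.} Let $\X_N=\{\bfx_1,\ldots,\bfx_N\}\subset\Omega=(-B,B)^d$ be the design and $\eta\ge0$ the nugget. Write $f(\X_N)$ for the vector of values of $f$ on the design, $\K_N=(k(\bfx_i,\bfx_j))_{ij}$ and $\bfk_N(\bft)=k(\X_N,\bft)$. Define
\begin{align*}
\Pi f:=\bfk_N^\T(\cdot)(\K_N+\eta\I_N)^{-1}f(\X_N),\qquad
r(\bfx,\cdot):=(I-\Pi)k(\bfx,\cdot),\qquad
P^2(\bft):=r(\bft,\bft).
\end{align*}
Thus $r$ is the posterior covariance and $P$ is the power function. Given a measure $\PP$ on $\Omega$, the acquisition function at a point with $P^2(\bft)+\eta>0$ is
\begin{align} \label{eq:imse}
\imse(\bft)=\frac{1}{P^2(\bft)+\eta}\int_\Omega r(\bfx,\bft)^2\,\ud\PP(\bfx).
\end{align}

\paragraph{Stabilized candidates.} The fill distance is $h_N=\sup_{\bfx\in\Omega}\dist(\bfx,\X_N)$, which is at most $2\sqrt dB$. For $\gamma\in(0,1)$, let $\Omega_\gamma=\{\bft\in\Omega:\dist(\bft,\X_N)\ge\gamma h_N\}$.

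\subsection{HSGP approximation}

For $\bfj\in\ZZ_+^d=\{1,2,\ldots\}^d$, let $\omega_\bfj=\pi\bfj/(2L)$ and $\phi_\bfj(\bfx)=L^{-d/2}\prod_{i}\sin\{\pi j_i(x_i+L)/(2L)\}$. These functions form an orthonormal basis of $L^2((-L,L)^d)$. With $[m]=\{1,\ldots,m\}$, set
\begin{align*}
\hat k_m(\bfx,\bfy):=\sum_{\bfj\in[m]^d}S(\omega_\bfj)\phi_\bfj(\bfx)\phi_\bfj(\bfy),\qquad
\hat k_\infty:=\lim_{m\to\infty}\hat k_m,\qquad
T_m:=\hat k_\infty-\hat k_m .
\end{align*}
The limit is uniform. We call $\hat k_\infty-k$ the \emph{aliasing error} and $T_m$ the \emph{truncation error}. The surrogate $\widehat{\imse}_m$ is \eqref{eq:imse} with $r$ replaced in the integral by $\hat r(\bfx,\cdot):=(I-\Pi)\hat k_m(\bfx,\cdot)$. Both $\Pi$ and $P$ still use the exact kernel.

\section{Theory} \label{sec:theory}

Section~\ref{subsec:kernel} bounds the kernel error, and Section~\ref{subsec:imse} transfers the bound to the acquisition function. Section~\ref{subsec:free} gives a version in which the design does not appear.

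\paragraph{Assumption 1.} $L>B$, $m\ge1$ and $\eta\ge0$. The design is a nonempty set of distinct points, and $\PP$ has a bounded density on $\Omega$.

\paragraph{Assumption 2.} $k$ is the Mat\'ern kernel \eqref{eq:matern} with $\nu>0$, and $b\in(0,\kappa)$ is fixed.

\vspace{2mm}
Assumption~1 includes the Lebesgue measure, for which \citet{zhu:2026} construct their surrogate. All $L^q$ norms are taken with respect to $\PP$ unless stated otherwise, and $L^\infty$ means the supremum norm. Constants in $\lesssim$ depend only on $d,\nu,\ell,\sigma,B,b$ and the bound on the density. We abbreviate
\begin{align*}
\alpha:=e^{-2b(L-B)},\qquad \varepsilon:=\alpha+(L/m)^\nu,\qquad \rho:=h_N^\nu+\eta^{1/2}.
\end{align*}

\subsection{Kernel approximation rates} \label{subsec:kernel}

For a kernel $A$ and finite signed measures $\lambda,\mu$, write $A[\lambda,\mu]=\iint A(\bfx,\bfy)\ud\lambda(\bfx)\ud\mu(\bfy)$. The quantity $\|\lambda\|_k:=k[\lambda,\lambda]^{1/2}$ is the prior standard deviation of the GP integrated against $\lambda$. It is also the norm of $\lambda$ as a functional on $\Hcal$.

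\begin{theorem}[Kernel error as a bilinear form] \label{thm:form}
Under Assumptions 1 and 2, for all finite signed measures $\lambda,\mu$ on $\Omega$,
\begin{align}
\bigl|(\hat k_\infty-k)[\lambda,\mu]\bigr|&\lesssim\alpha\|\lambda\|_k\|\mu\|_k, \label{eq:alias}\\
\bigl|(\hat k_m-k)[\lambda,\mu]\bigr|&\lesssim\|\lambda\|_k\bigl(\alpha\|\mu\|_k+T_m[\mu,\mu]^{1/2}\bigr). \label{eq:form}
\end{align}
Moreover, for each $\bfx\in\Omega$, the function $(\hat k_m-k)(\bfx,\cdot)$ agrees on $\Omega$ with some $f_\bfx\in\Hcal$ satisfying $\|f_\bfx\|_\Hcal\lesssim\varepsilon$.
\end{theorem}

The factor $\|\lambda\|_k$ is what makes this useful. If $\lambda$ is a kriging error functional, then $\|\lambda\|_k$ is at most the power function, so the kernel error shrinks along with the denominator of \eqref{eq:imse}. For comparison with the kernel-level results of \citet{zhu:2026}, we also record uniform bounds. They are not needed for the main result.

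\begin{theorem}[Explicit uniform bounds] \label{thm:sup}
Let $k$ be the Mat\'ern kernel or the Gaussian kernel $\sigma^2\exp\{-\|\bfz\|_2^2/(2\ell^2)\}$. Let $L>B$ and $m\geq1$, and let $\bfe_1$ be the first coordinate vector. Then
\begin{align*}
\sup_{\Omega\times\Omega}|\hat k_\infty-k|\le2d\,k\bigl(2(L-B)\bfe_1\bigr),\qquad
\sup_{\Omega\times\Omega}|T_m|\le2^dd\,\sigma^2\Pr\Bigl(|Z|>\frac{\pi\ell m}{2L}\Bigr).
\end{align*}
Here $Z$ is Student $t$ with $2\nu$ degrees of freedom in the Mat\'ern case, and standard normal in the Gaussian case.
\end{theorem}

\begin{remark} \label{rem:sup}
Theorem~\ref{thm:sup} implies Theorem~4 of \citet{zhu:2026} and the truncation bound of their Theorem~5, with their constants. It implies the aliasing bound of their Theorem~5 when $L\ge B+\sqrt{2\nu}\ell$, a condition they impose in their Theorem~6. Some such condition is necessary, because their constant can fail when $L$ is close to $B$. Appendix~\ref{app:sup} verifies these claims.
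\end{remark}

\subsection{Error rates for the IMSE with or without a nugget} \label{subsec:imse}

The numerators of the two acquisition functions differ by
\begin{align*}
\Delta(\bft):=\int_\Omega\bigl\{\hat r(\bfx,\bft)^2-r(\bfx,\bft)^2\bigr\}\ud\PP(\bfx).
\end{align*}

\begin{theorem}[Main result] \label{thm:main}
Under Assumptions 1 and 2, for every $q\in[1,\infty]$,
\begin{align*}
\|\Delta\|_{L^q(\Omega)}\lesssim h_N^{d/q}\rho^2\,\varepsilon\bigl(\varepsilon+\min\{1,\rho\}\bigr).
\end{align*}
\end{theorem}

On the stabilized set, the denominator absorbs the factor $\rho^2$.

\begin{corollary} \label{cor:main}
Under Assumptions 1 and 2, $P^2(\bft)\gtrsim(\gamma h_N)^{2\nu}$ for all $\bft\in\Omega_\gamma$. Hence, for $q\in[1,\infty]$,
\begin{align*}
\bigl\|\widehat{\imse}_m-\imse\bigr\|_{L^q(\Omega_\gamma)}\lesssim\gamma^{-2\nu}h_N^{d/q}\,\varepsilon\bigl(\varepsilon+\min\{1,\rho\}\bigr).
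\end{align*}
\end{corollary}

\begin{remark}[Recovering the bounds of Zhu and Li]
The choice $b=\kappa/(4\sqrt d)$ gives $\varepsilon\lesssim\varepsilon_0$. Since $h_N$ is bounded, $h_N^{d/(2q)}\min\{1,\rho\}\lesssim\min\{h_N^{d/(2q)},\rho\}$. Theorem~\ref{thm:main} therefore gives
\begin{align*}
\|\Delta\|_{L^q(\Omega_\gamma)}\lesssim h_N^{d/q}\rho^2\varepsilon_0^2+h_N^{d/(2q)}\rho^2\min\bigl\{h_N^{d/(2q)},\rho\bigr\}\varepsilon_0 .
\end{align*}
This is their Theorem~8, and at $\eta=0$ it implies their Theorem~6. In the same way, Corollary~\ref{cor:main} contains their Theorems~7 and~9 and their Corollaries~3 and~4. Their conditions $\nu>d/2$, $h_N\le h_0$ and $m>L$, and their lower bound on $L-B$, are not used. At $\eta=0$ the cross term gains a factor $h_N^{d/(2q)}$, and the exponential rate in $L$ improves from $\kappa/(2\sqrt d)$ to any number below $2\kappa$.
\end{remark}

\subsection{An error rate for arbitrary designs} \label{subsec:free}

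After taking square roots, the power function cancels and no stabilization is needed.

\begin{theorem} \label{thm:free}
Under Assumptions 1 and 2, for every $\bft\in\Omega$ with $P^2(\bft)+\eta>0$,
\begin{align*}
\Bigl|\widehat{\imse}_m(\bft)^{1/2}-\imse(\bft)^{1/2}\Bigr|\lesssim\alpha+(L/m)^{\nu+d/2}.
\end{align*}
\end{theorem}

Consequently, on any candidate set, a maximizer of $\widehat{\imse}_m$ maximizes $\imse^{1/2}$ up to an additive error of this order, whatever the design and the nugget.

\section{Discussion} \label{sec:discussion}

The proof separates the two sources of the rate. Theorem~\ref{thm:form} concerns $L$ and $m$ and does not involve the design. The sampling inequality concerns the design and does not involve the HSGP. In Theorem~\ref{thm:main} the density of $\PP$ serves only to bound the mass of small cubes. For an arbitrary finite measure, the same proof applies with $h_N^d$ replaced by the largest $\PP$-mass of a closed cube of side $h_N$.

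The argument has limits. Outside Theorem~\ref{thm:sup} we have not tracked constants. The decorrelation estimate uses the polynomial decay of $S$, so it does not give acquisition bounds for the Gaussian kernel. The revised version of \citet{zhu:2026} states relative-error bounds that include that kernel, and we make no claim about those.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:form}} \label{app:kernel}

For $\bfn\in\ZZ^d$, define the isometry $R_\bfn\bfx=(2Ln_i+(-1)^{n_i}x_i)_{i=1}^d$, and write $(-1)^\bfn=(-1)^{n_1+\cdots+n_d}$. The following identity is part of Theorem~2.1 of \citet{khristenko:2019}. It holds, with the same proof, for the Gaussian kernel.

\begin{lemma}[Reflections] \label{lem:images}
For $\bfx,\bfy\in D:=[-L,L]^d$, we have $\hat k_\infty(\bfx,\bfy)=\sum_{\bfn\in\ZZ^d}(-1)^\bfn k(R_\bfn\bfx-\bfy)$.
\end{lemma}

\begin{proof}
Fix $\bfy$. Both series converge uniformly, so it suffices to compare sine coefficients in $\bfx$. The boxes $R_\bfn D$ tile $\RR^d$, and $\phi_\bfj\circ R_\bfn=(-1)^\bfn\phi_\bfj$. The $\bfj$th coefficient of the right side is therefore $\int_{\RR^d}k(\bfz-\bfy)\phi_\bfj(\bfz)\ud\bfz$. This equals $S(\omega_\bfj)\phi_\bfj(\bfy)$, because $S$ is radial and $\phi_\bfj$ is a combination of plane waves whose frequencies have length $\|\omega_\bfj\|_2$.
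\end{proof}

\begin{lemma}[Decorrelation] \label{lem:mix}
If finite signed measures $\lambda,\mu$ are carried by opposite sides of a slab of width $a\ge0$, then $|k[\lambda,\mu]|\lesssim e^{-ba}\|\lambda\|_k\|\mu\|_k$.
\end{lemma}

\begin{proof}
By isotropy, assume that $x_1-y_1\ge a$ for $\bfx$ in the support of $\lambda$ and $\bfy$ in that of $\mu$. Fix a Schwartz function $g$ with $g(s)=e^{-bs}$ for $s\ge0$, and set
\begin{align*}
\tilde k(\bfz):=g(z_1-a)\,e^{bz_1}k(\bfz).
\end{align*}
Then $k=e^{-ba}\tilde k$ on $\{z_1\ge a\}$, so $k[\lambda,\mu]=e^{-ba}\tilde k[\lambda,\mu]$.

Since $b<\kappa$, the function $e^{bz_1}k(\bfz)$ is integrable. By analytic continuation of \eqref{eq:matern}, its Fourier transform is $c_0(\kappa^2-b^2+\|\omega\|_2^2+2ib\omega_1)^{-\tau}$, whose modulus is $\lesssim S(\omega)$. Also $S(\omega-\xi\bfe_1)\lesssim(1+\xi^2)^\tau S(\omega)$. Writing $g$ as a Fourier integral, we obtain, uniformly in $a$,
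\begin{align*}
|\Fcal\tilde k(\omega)|\lesssim\int_\RR|\Fcal g(\xi)|\,S(\omega-\xi\bfe_1)\,\ud\xi\lesssim S(\omega).
\end{align*}
Fourier inversion and the Cauchy--Schwarz inequality now give
$|\tilde k[\lambda,\mu]|\lesssim\int S\,|\Fcal\lambda|\,|\Fcal\mu|\lesssim\|\lambda\|_k\|\mu\|_k$.
\end{proof}

\paragraph{Aliasing.} The image $R_\bfn\lambda$ of $\lambda$ has the same norm as $\lambda$ and is carried by $2L\bfn+\Omega$. For $\bfn\ne0$, a slab of width $2L\|\bfn\|_\infty-2B$ separates this cube from $\Omega$. By the two lemmas,
\begin{align*}
\bigl|(\hat k_\infty-k)[\lambda,\mu]\bigr|\le\sum_{\bfn\ne0}\bigl|k[R_\bfn\lambda,\mu]\bigr|
\lesssim\alpha\|\lambda\|_k\|\mu\|_k\sum_{\bfn\ne0}e^{-2bL(\|\bfn\|_\infty-1)}.
\end{align*}
The last sum is bounded because $L>B$. This proves \eqref{eq:alias}.

\paragraph{Truncation.} Both $T_m$ and $\hat k_m$ are positive semidefinite. Taking $\mu=\lambda$ in \eqref{eq:alias} therefore gives $T_m[\lambda,\lambda]\le\hat k_\infty[\lambda,\lambda]\lesssim\|\lambda\|_k^2$. By the Cauchy--Schwarz inequality for $T_m$,
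\begin{align*}
|T_m[\lambda,\mu]|\lesssim\|\lambda\|_k\,T_m[\mu,\mu]^{1/2}.
\end{align*}
Together with \eqref{eq:alias}, this proves \eqref{eq:form}.

\paragraph{Point masses.} Since $S$ is radially decreasing, comparing the sum with an integral gives
\begin{align} \label{eq:tail}
|T_m(\bfx,\bfy)|\le L^{-d}\sum_{\bfj\notin[m]^d}S(\omega_\bfj)\le\pi^{-d}\int_{\|\omega\|_\infty>\pi m/(2L)}S(\omega)\,\ud\omega .
\end{align}
The right side is $\lesssim(L/m)^{2\nu}$. Thus \eqref{eq:form} with $\mu=\delta_\bfx$ and $\lambda=\sum_ic_i\delta_{\bfy_i}$, $\bfy_i\in\Omega$, reads
\begin{align*}
\Bigl|\sum_ic_i(\hat k_m-k)(\bfx,\bfy_i)\Bigr|\lesssim\varepsilon\,\Bigl\|\sum_ic_ik(\bfy_i,\cdot)\Bigr\|_\Hcal .
\end{align*}
So $k(\bfy,\cdot)\mapsto(\hat k_m-k)(\bfx,\bfy)$, for $\bfy\in\Omega$, extends to a linear functional on $\Hcal$ of norm $\lesssim\varepsilon$. Its Riesz representative is the required $f_\bfx$. \qed

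\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}} \label{app:main}

Write $h=h_N$. Let $|u|_{\tau,Q}$ be the top-order Sobolev seminorm of order $\tau$ on a cube $Q$, in the Slobodeckij form if $\tau$ is not an integer. Its square is superadditive over disjoint cubes, and $|u|_{\tau,\RR^d}\lesssim\|u\|_\Hcal$. Fix $0<\theta<\min\{\nu,1\}$. On the unit cube, $\|u\|_{L^2}+|u|_\tau$ is an equivalent norm on $H^\tau$, and $H^\tau$ embeds in the H\"older space $C^{\theta}$ (\citealt{grisvard:1985}, Sections~1.4.3--1.4.4). After rescaling to a cube $Q$ of side $s$, this gives
\begin{align} \label{eq:sobolev}
|u(\bfx)-u(\bfy)|\le C_0\bigl(\|\bfx-\bfy\|_2/s\bigr)^\theta\Bigl(\sup_Q|u|+s^\nu|u|_{\tau,Q}\Bigr),\qquad\bfx,\bfy\in Q,
\end{align}
where $C_0$ depends only on $d$, $\nu$ and $\theta$.

\begin{lemma}[Sampling inequality] \label{lem:sampling}
For $u\in\Hcal$ and $p\in[2,\infty]$,
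\begin{align*}
\|u\|_{L^p(\Omega)}\lesssim h^{d/p}\bigl(h^\nu\|u\|_\Hcal+\|u(\X_N)\|_2\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Fix $J\ge4$ with $C_0(3\sqrt d/J)^\theta\le1/2$. If $Jh>2B$, then $h\asymp1$ and the claim follows from $\sup|u|\le\sigma\|u\|_\Hcal$. Otherwise, tile $\Omega$ by open cubes $Q$ of a common side $s\in[Jh,2Jh]$.

Each $\bfx\in Q$ is within $2\sqrt dh$ of a point of $Q$ at distance at least $2h$ from $\partial Q$. Hence $\bfx$ is within $3\sqrt dh$ of a design point in $Q$. By \eqref{eq:sobolev},
\begin{align*}
\sup_Q|u|\le\max_{\X_N\cap Q}|u|+\tfrac12\Bigl(\sup_Q|u|+s^\nu|u|_{\tau,Q}\Bigr).
\end{align*}
Absorb the supremum on the left, square, and sum over $Q$ to get
\begin{align*}
\sum_Q\sup_Q|u|^2\lesssim\|u(\X_N)\|_2^2+h^{2\nu}\|u\|_\Hcal^2 .
\end{align*}
Finally, $\|u\|_{L^p(\Omega)}\lesssim s^{d/p}(\sum_Q\sup_Q|u|^2)^{1/2}$ because $p\ge2$.
\end{proof}

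\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f\in\Hcal$, let $\bfc=(\K_N+\eta\I_N)^{-1}f(\X_N)$ and $u=(I-\Pi)f=f-\bfc^\T\bfk_N$. Then $u(\X_N)=\eta\bfc$, and expanding the norm gives
\begin{align*}
\|u\|_\Hcal^2+\eta\|\bfc\|_2^2=\|f\|_\Hcal^2-\bfc^\T f(\X_N)=:V(f)^2 .
\end{align*}
In particular, $\|u\|_\Hcal\le V(f)$ and $\|u(\X_N)\|_2\le\eta^{1/2}V(f)$. Lemma~\ref{lem:sampling} yields
\begin{align} \label{eq:residual}
\|(I-\Pi)f\|_{L^p(\Omega)}\lesssim h^{d/p}\rho\,V(f),\qquad p\in[2,\infty].
\end{align}
Note that $V(f)\le\|f\|_\Hcal$ and $V(k(\bfx,\cdot))=P(\bfx)\le\sigma$. Taking $f=k(\bfx,\cdot)$ and $p=\infty$ gives $P^2(\bfx)=r(\bfx,\bfx)\lesssim\rho P(\bfx)$. Hence $P(\bfx)\lesssim\min\{1,\rho\}$ on $\Omega$.

Let $E=\hat r-r$. By Theorem~\ref{thm:form}, $E(\bfx,\cdot)=(I-\Pi)f_\bfx$ on $\Omega$. Applying \eqref{eq:residual} with $p=2q$ to $f_\bfx$ and to $k(\bfx,\cdot)$, we get
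\begin{align*}
\|E(\bfx,\cdot)\|_{L^{2q}}\lesssim h^{d/(2q)}\rho\,\varepsilon,\qquad
\|r(\bfx,\cdot)\|_{L^{2q}}\lesssim h^{d/(2q)}\rho\min\{1,\rho\}.
\end{align*}
Since $\hat r^2-r^2=E(E+2r)$, the inequalities of Minkowski and H\"older give
\begin{align*}
\|\Delta\|_{L^q}\le\int_\Omega\|E(\bfx,\cdot)\|_{L^{2q}}\bigl(\|E(\bfx,\cdot)\|_{L^{2q}}+2\|r(\bfx,\cdot)\|_{L^{2q}}\bigr)\ud\PP(\bfx).
\end{align*}
Inserting the two bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
This is the standard bump function argument. Let $\bfw=(\K_N+\eta\I_N)^{-1}\bfk_N(\bft)$ and $\lambda_\bft=\delta_\bft-\sum_iw_i\delta_{\bfx_i}$. Direct expansion gives
\begin{align} \label{eq:lambda}
\|\lambda_\bft\|_k^2=P^2(\bft)-\eta\|\bfw\|_2^2\le P^2(\bft).
\end{align}
Fix a smooth $\psi$ supported in the open unit ball with $\psi(0)=1$, and let $u=\psi((\cdot-\bft)/(\gamma h))$. Since $\gamma h$ is bounded, scaling the Fourier transform gives $\|u\|_\Hcal\lesssim(\gamma h)^{-\nu}$. If $\bft\in\Omega_\gamma$, then $u$ vanishes on $\X_N$, so
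\begin{align*}
1=\int u\,\ud\lambda_\bft\le\|\lambda_\bft\|_k\|u\|_\Hcal\lesssim P(\bft)(\gamma h)^{-\nu}.
\end{align*}
Thus $P^2+\eta\gtrsim\gamma^{2\nu}\rho^2$ on $\Omega_\gamma$. Now apply Theorem~\ref{thm:main} to $\widehat{\imse}_m-\imse=\Delta/(P^2+\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

Let $\mu=v\,\PP$ with $\|v\|_{L^2(\Omega)}\le1$. The Lebesgue density of $\mu$ has Lebesgue $L^2$ norm $\lesssim1$. Plancherel's identity gives $\|\mu\|_k\lesssim1$, and Bessel's inequality gives
\begin{align*}
T_m[\mu,\mu]\lesssim\max_{\bfj\notin[m]^d}S(\omega_\bfj)\lesssim(L/m)^{2\tau}.
\end{align*}
We have $\int(\hat r-r)(\bfx,\bft)\,\ud\mu(\bfx)=(\hat k_m-k)[\lambda_\bft,\mu]$. Applying \eqref{eq:form} and \eqref{eq:lambda} and taking the supremum over $v$, we obtain
\begin{align*}
\|\hat r(\cdot,\bft)-r(\cdot,\bft)\|_{L^2(\Omega)}\lesssim P(\bft)\bigl\{\alpha+(L/m)^\tau\bigr\}.
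\end{align*}
Divide by $(P^2(\bft)+\eta)^{1/2}$ and use the triangle inequality. \qed

\subsection{Proofs of Theorem~\ref{thm:sup} and Remark~\ref{rem:sup}} \label{app:sup}

\paragraph{Truncation.} Inequality \eqref{eq:tail} holds for both kernels. The function $S/((2\pi)^d\sigma^2)$ is a probability density whose one-dimensional marginals are the law of $Z/\ell$. A union bound over the $d$ coordinates gives the claim.

\paragraph{Aliasing.} First let $d=1$ and $k(s)=e^{-s^2/(2\ell^2)}$. For $x,y\in\Omega$, the distances $a_n=|R_nx-y|$ increase as $n$ moves away from $0$ in either direction, and $a_{\pm1}\ge2(L-B)$. So the series in Lemma~\ref{lem:images} consists of $k(a_0)$ and two alternating tails with decreasing terms. Hence
\begin{align*}
0\le k(x,y)-\hat k_\infty(x,y)\le k(a_1)+k(a_{-1})\le2\min\{k(a_0),\,k(2(L-B))\}.
\end{align*}
In particular, $|\hat k_\infty|\le1$. For general $d$, the Gaussian kernel and its reflection series both factor over coordinates, and telescoping the products gives the bound. The Mat\'ern case follows by averaging over length scales, since $M_\nu(s)=\EE\exp\{-s^2/(4G)\}$ with $G\sim\mathrm{Gamma}(\nu,1)$. \qed

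\paragraph{Comparison of constants.} For the Gaussian kernel, the aliasing bound of \citet{zhu:2026} has the same exponential as ours and a prefactor larger than $2d\sigma^2$. The inequality $\Pr(|Z|>z)\le\sqrt{2/\pi}\,z^{-1}e^{-z^2/2}$ gives their truncation bound with $2^{d-1}$ in place of $3^{d-1}$.

For the Mat\'ern kernel, integrating the Student density gives
\begin{align*}
\Pr(|Z|>z)\le\frac{\Gamma(\nu+1/2)}{\sqrt\pi\,\Gamma(\nu+1)}\Bigl(\frac{2\nu}{z^2}\Bigr)^\nu .
\end{align*}
The ratio of their truncation bound to the resulting one is $2\nu\beta(d,\nu)\,\pi^{(1-d)/2}\,\Gamma(\nu+d/2)/\Gamma(\nu+1/2)$, where their constant $\beta$ satisfies $2\nu\beta(d,\nu)\ge4^{d-1}$. Since $\Gamma(x+1/2)/\Gamma(x)\ge\pi^{-1/2}$ for $x\ge1/2$, this ratio is at least $(4/\pi)^{d-1}\ge1$.

Their Mat\'ern aliasing bound can be written as
\begin{align} \label{eq:zl-alias}
\sigma^2(d+2^d-1)\,2^{d+1}M_\nu(4\nu)\exp\bigl\{2\nu-\kappa(L-B)/\sqrt d\bigr\}.
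\end{align}
For $s\ge4\nu$, the Bessel recurrences give $-(\log M_\nu)'=K_{\nu-1}/K_\nu=K_{\nu+1}/K_\nu-2\nu/s\ge1/2$. Hence $M_\nu(s)\le M_\nu(4\nu)e^{2\nu-s/2}$, an inequality of the kind used by \citet{barnett:2024}. If $L\ge B+\sqrt{2\nu}\ell$, we may take $s=2\kappa(L-B)$, and our bound is at most \eqref{eq:zl-alias}.

To see that a margin is needed, take $d=1$, $\nu=13$, $\ell=1$ and $B=6$, so that every $L>B$ meets the hypothesis of their Theorem~5. From $4\nu^2/G\ge3\nu-9G/16$ we get $M_\nu(4\nu)\le e^{-3\nu}(16/7)^\nu$. Thus \eqref{eq:zl-alias} is at most $8\{16/(7e)\}^{13}\sigma^2<0.85\,\sigma^2$. But $\hat k_\infty(B,B)\to0$ as $L\downarrow B$, by dominated convergence in the sine series, while $k(B,B)=\sigma^2$. By continuity, the aliasing error on $\Omega\times\Omega$ exceeds \eqref{eq:zl-alias} for $L$ close to $B$.

\end{document}
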